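# Dimension-dependent lower bounds for the viscosity implicit midpoint rule for optimization and fixed point problems in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the double implicit midpoint viscosity method of Aremu, Izuchukwu, Ogwo and Mewomo can converge on one fixed problem in $\mathbb R^d$. The resolvent parameters are constant, and the viscosity weights are nonincreasing and $O(1/n)$. Let $\sigma_d$ be the infimum of the exponents $\gamma$ for which some problem, contraction and starting point give $\|x_n-x_{n+1}\|\ge n^{-\gamma}$ for all large $n$. We prove that $\sigma_1=\sigma_2=1$, that $\sigma_5<1$, and that
$$\sigma_{2k+1}=\min_{q\ge1}\frac{2+q^k}{2+2q^{k-1}}\qquad(k\ge4).$$
Consequently, $\sigma_d=\frac12+\frac{\log d+O(1)}{d}$. The same conclusions hold for the proximal point algorithm with constant step size. The exact value remains open for $d=3,5,7$ and for even $d\ge4$.

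## 1 Introduction

A geodesic metric space is called CAT(0) if its triangles are at least as thin as Euclidean triangles with the same side lengths. Such a space has unique midpoints $\frac{x\oplus y}{2}$ and convex combinations $tx\oplus(1-t)y$. The basic example is $\mathbb R^d$, so an example of slow convergence there limits every rate that can be proved for complete CAT(0) spaces in general.

Three problems are often studied together in this setting: finding a fixed point of a nonexpansive mapping $T$, a zero of a monotone operator $A$, and an equilibrium of a monotone bifunction $f$ on a closed convex set $D$. In other words, one seeks $x\in D$ with
$$Tx=x,\qquad 0\in Ax,\qquad f(x,y)\ge0\quad\forall\,y\in D.\tag{1.1}$$
The last two conditions are fixed point equations for the resolvents $J^A_\lambda$ and $J^f_\mu$ (see [9, 11]).

The Proximal Point Algorithm (PPA) iterates a resolvent [13]. For solvable problems in Hilbert spaces and constant step size, Brézis and Lions [5] proved that $\|x_n-x_{n+1}\|=O(n^{-1/2})$. Gu and Yang [8] found the best constant. Their extremal example is planar, but it depends on $n$, and each individual example converges linearly. Davis and Yin [7] obtained the rate $o(n^{-1/2})$ for averaged mappings. For every $\gamma>1/2$ they also exhibited a single orbit whose steps are at least $cn^{-\gamma}$. That orbit lies in a direct sum of infinitely many planes.

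The viscosity method of Moudafi [12] combines a nonexpansive mapping with a contraction $g$. Sabach and Shtern [14] obtained the residual rate $O(1/n)$ for it, with weights tuned to the coefficient of $g$. Xu et al. [15] joined the viscosity method to the implicit midpoint rule of [1], and Zhao et al. [16] extended this to CAT(0) spaces. For problem (1.1), Aremu et al. [2] proposed the double midpoint scheme
$$\begin{cases}y_n=J^A_{\lambda_n}\circ J^f_{\mu_n}\Big(\dfrac{x_n\oplus x_{n+1}}2\Big),\\[2mm] x_{n+1}=\alpha_n\,g\Big(\dfrac{x_n\oplus x_{n+1}}2\Big)\oplus(1-\alpha_n)Ty_n.\end{cases}\tag{1.2}$$
Their convergence theorem contains no rate. They suggest that the two midpoints improve accuracy, and they plot the error against $n$ for a fixed problem in the plane.

Motivated by [2, 7, 8], we ask how slowly such an error curve can decay when the problem and the dimension are both fixed. We take constant resolvent parameters and nonincreasing weights $\alpha_n=O(1/n)$. We show that the examples of Davis and Yin cannot be reproduced in $\mathbb R^d$ when $\gamma$ is below an explicit threshold greater than $1/2$. We then construct problems showing that this threshold is sharp in every odd dimension $d\ge9$. The construction allows any contraction coefficient when $n\alpha_n\to0$, and otherwise takes the coefficient close enough to $1$. We know of no earlier determination of this threshold, even for the PPA.

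## 2 Preliminaries

From now on, $\lambda_n\equiv\lambda$ and $\mu_n\equiv\mu$, and the weights satisfy

**(W)** $\{\alpha_n\}\subset[0,1)$ is nonincreasing and $\sup_n n\alpha_n<\infty$.

This includes the weights $\alpha_n=1/(100n+1)$ used in [2], as well as $\alpha_n\equiv0$. With $S=T\circ J^A_\lambda\circ J^f_\mu$, scheme (1.2) in $\mathbb R^d$ becomes
$$x_{n+1}=\alpha_ng(m_n)+(1-\alpha_n)Sm_n,\qquad m_n=\tfrac12(x_n+x_{n+1}).\tag{2.1}$$
The right-hand side is $\frac12$-Lipschitz in $x_{n+1}$, so each step has a unique solution.

**Definition 2.1** Fix weights satisfying (W). An *orbit* in $\mathbb R^d$ is a sequence satisfying (2.1), where $S:\mathbb R^d\to\mathbb R^d$ is nonexpansive and has a fixed point, and $g$ is a contraction. We write
$$w_n=x_n-x_{n+1},\qquad v_n=\|w_n\|,$$
$$\sigma_d=\inf\{\gamma:\ \text{some orbit in }\mathbb R^d\text{ satisfies }v_n\ge n^{-\gamma}\text{ for all large }n\}.$$

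Appending zero coordinates shows that $\sigma_{d+1}\le\sigma_d$. Orbits are bounded (Lemma 3.1), so $v_n=2\|m_n-Sm_n\|+O(1/n)$. Thus $v_n$ also measures the fixed point residual.

**Lemma 2.2** *Put $e_{ij}=\|x_i-x_j\|-\|x_{i+1}-x_{j+1}\|$ and $M_{ij}=\langle w_i-w_j,m_i-m_j\rangle$. Then*
$$|M_{ij}|\le|e_{ij}|\big(\|m_i-m_j\|+\tfrac12\|w_i-w_j\|\big),\tag{2.2}$$
$$\langle w_i-w_{i'},m_j-m_{j'}\rangle+\langle w_j-w_{j'},m_i-m_{i'}\rangle=M_{ij'}+M_{i'j}-M_{ij}-M_{i'j'}.\tag{2.3}$$

*Proof* We have $x_i=m_i+w_i/2$ and $x_{i+1}=m_i-w_i/2$. Hence $2M_{ij}=\|x_i-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2$, and factoring gives (2.2). Expanding both sides gives (2.3). □

**Lemma 2.3** *For $k\ge1$, let*
$$\gamma_k=\min_{q\ge1}\frac{2+q^k}{2+2q^{k-1}}.$$
*Then $\frac12<\gamma_k\le\frac34$ and $\gamma_3=\frac34$. If $k\ge4$, every minimizer $q$ satisfies $q>1$ and*
$$q=\frac{2(k-1)}k\gamma_k,\qquad \Big(\gamma_k-\frac q2\Big)q^{k-1}=1-\gamma_k,\qquad \gamma_kq^{k-1}=k(1-\gamma_k)>1.\tag{2.4}$$
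*Moreover, $\gamma_k=\frac12+\frac{\log k+O(1)}{2k}$.*

*Proof* The quotient exceeds $\frac12$, equals $\frac34$ at $q=1$, and tends to infinity. For $k=3$, use
$$4(2+q^3)-3(2+2q^2)=2(q-1)^2(2q+1).$$
The logarithmic derivative of the quotient at $1$ is $(3-k)/6$. Hence $q>1$ and $\gamma_k<\frac34$ when $k\ge4$. The function $s\mapsto(\gamma_k-s/2)s^{k-1}$ then attains its maximum $1-\gamma_k$ on $[1,\infty)$ at the interior point $q$, and differentiation gives (2.4). Finally, (2.4) yields
$$(2\gamma_k)^k=2k(1-\gamma_k)\big(k/(k-1)\big)^{k-1}\in[k,ek].\qquad\square$$

**Lemma 2.4** [10] *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.5** [3] *If $G$ is the gradient of a convex function on $\mathbb R^d$ and is $K$-Lipschitz, then $\langle Gx-Gy,x-y\rangle\ge K^{-1}\|Gx-Gy\|^2$ for all $x,y$.*

**Lemma 2.6** (Helly) *A locally uniformly bounded sequence of nondecreasing functions on $[1,\infty)$ has a pointwise convergent subsequence.*

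The letters $c,C$ denote positive constants which may change from line to line.

## 3 Main results

Our first lemma collects the properties of (2.1) on which the rate estimate rests.

**Lemma 3.1** *Every orbit is bounded, and there is a constant $C$ such that, for all $N\ge1$,*

(i) *$v_n\le v_N+C/N$ for $n\ge N$;*

(ii) *$\sum_{n\ge N}\|w_n-w_{n+1}\|^2\le C(v_N+1/N)^2$;*

(iii) *$\sum_{l=0}^{N-1}|e_{i+l,j+l}|\le C$ for $i,j\ge N$.*

*Proof* Let $Sp=p$ and let $\theta$ be the coefficient of $g$. The closed ball about $p$ of radius $\max\{\|x_1-p\|,\|g(p)-p\|/(1-\theta)\}$ is invariant under $S$ and $g$. If it contains $x_n$, it is invariant under the contraction defining $x_{n+1}$. It therefore contains the orbit.

With $K=\sup_n\|g(m_n)-Sm_n\|$, we have
$$\|x_{i+1}-x_{j+1}\|\le\|m_i-m_j\|+K|\alpha_i-\alpha_j|.\tag{3.1}$$
Consequently $e_{ij}\ge-2K|\alpha_i-\alpha_j|$. Since $e_{n,n+1}=v_n-v_{n+1}$, summation gives (i). In (iii), each $e_{i+l,j+l}$ is at least $-C/N$, and the sum without absolute values telescopes. This proves (iii).

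Taking $i=n$ and $j=n+1$ in (3.1) gives
$$v_{n+1}^2\le\tfrac14\|w_n+w_{n+1}\|^2+2K(\alpha_n-\alpha_{n+1})v_{n+1}.$$
By the parallelogram law,
$$\|w_n-w_{n+1}\|^2\le2(v_n^2-v_{n+1}^2)+8K(\alpha_n-\alpha_{n+1})v_{n+1}.$$
Summing and using (i), we obtain (ii). □

Call an integer $N\ge3$ *regular* if $v_{2N}\ge v_N/\log N$. The next lemma finds a time scale on which a slow orbit turns.

**Lemma 3.2** *Let $\frac12<\gamma<1$, and suppose that an orbit satisfies $v_n\ge n^{-\gamma}$ for all large $n$.*

(i) *For each $\varepsilon>0$ and all large $N$, the interval $[N,N^{1+\varepsilon}]$ contains a regular integer.*

(ii) *Let $N$ be large and regular, and put $\ell=\log N$. There is an integer $\tau=\tau(N)\in[N^{1/2}\ell^{-3},N^\gamma\ell^3]$ such that*
$$\langle w_{i+\tau}-w_i,\ m_{i+\tau}-m_{i+2\tau}\rangle\ge\ell^{-4}\tau v_N^2\tag{3.2}$$
*for a proportion at least $\ell^{-4}$ of the integers $i\in[N,2N)$.*

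*Proof* (i) Otherwise, with $J=\lfloor\varepsilon\log_2N\rfloor$, we have $v_{2^JN}\le v_N(\log N)^{-J}$. This decays faster than every power of $N$, a contradiction.

(ii) Write $v=v_N$. By Lemma 3.1(i), $v_n\le2v$ for $n\ge N$, and $v_n\ge v/(2\ell)$ for $N\le n\le2N$. Let $\mathbb E$ denote the mean over $i\in[N,2N)$, and set
$$\varphi(\tau)=\tau^{-1}\,\mathbb E\langle w_i,m_i-m_{i+\tau}\rangle .$$
The vector $(m_i-m_{i+\tau})/\tau$ is a convex combination of $w_i,\dots,w_{i+\tau}$, with coefficients independent of $i$. Lemma 3.1(ii) and the Cauchy–Schwarz inequality give $\mathbb E\|w_{i+l}-w_i\|\le Clv/\sqrt N$. Using also the boundedness of the orbit, we get
$$\varphi(\tau)\ge\frac{v^2}{4\ell^2}-\frac{C\tau v^2}{\sqrt N},\qquad |\varphi(\tau)|\le\frac{Cv}{\tau}\le\frac{CN^\gamma v^2}{\tau}.\tag{3.3}$$
For $\tau\le N$, replacing $i$ by $i+\tau$ changes $\mathbb E\langle w_i,m_i-m_{i+\tau}\rangle$ by $O(\tau^2v^2/N)$. Hence
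$$\begin{aligned}\varphi(\tau)-\varphi(2\tau)&=\frac1{2\tau}\mathbb E\big[\langle w_i,m_i-m_{i+\tau}\rangle-\langle w_i,m_{i+\tau}-m_{i+2\tau}\rangle\big]\\&=\frac1{2\tau}\mathbb E\langle w_{i+\tau}-w_i,m_{i+\tau}-m_{i+2\tau}\rangle+O(\tau v^2/N).\end{aligned}$$
Sum over the $O(\ell)$ powers of two in $[N^{1/2}\ell^{-3},N^\gamma\ell^3]$. By (3.3), the left-hand sides add up to at least $v^2/(5\ell^2)$. The errors add up to $O(N^{\gamma-1}\ell^3v^2)$.

For one of these $\tau$, the left-hand side of (3.2) therefore has mean at least $c\ell^{-3}\tau v^2$. It never exceeds $8\tau v^2$, so (ii) follows. □

**Theorem 3.3** *Let the weights satisfy* (W), *and let $\{x_n\}$ be an orbit in $\mathbb R^d$. Suppose that one of the following holds:*

(a) *$d\le2k+1$ and $\gamma<\gamma_k$, where $k\ge1$;*

(b) *$d\le2$ and $\gamma<1$.*

*Then $\|x_n-x_{n+1}\|<n^{-\gamma}$ for infinitely many $n$.*

**Remark 3.4** It is classical that bounded nonexpansive orbits in Hilbert spaces become asymptotically isometric (see [4, 6]). We use a quantitative form of this idea. Turns on separated time scales need separate planes, unless the later turn has very small amplitude.

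*Proof of Theorem 3.3* We may assume $\gamma>\frac12$. In case (b), put $k=1$. Suppose that $v_n\ge n^{-\gamma}$ for all large $n$. We consider only regular integers large enough for Lemma 3.2(ii).

**STEP 1:** We select test vectors. Let $N_0<\dots<N_k$ be large regular integers. Put
$$V_a=v_{N_a},\qquad \tau_a=\tau(N_a),\qquad L=(\log N_k)^{4k+5}.$$
Choose $i_a\in[N_a,2N_a)$ independently and uniformly, and let $E_a=\{i_a,i_a+\tau_a,i_a+2\tau_a\}$. With probability at least $(\log N_k)^{-4k-4}$, every $i_a$ satisfies (3.2).

For $a\le b$, each of the nine quantities $|e_{ij}|$ with $(i,j)\in E_a\times E_b$ has expectation at most $C/N_a$. For $a=b$, this is Lemma 3.1(iii). For $a<b$, the pair $(i,j)$ is uniform on an $N_a\times N_b$ rectangle. This rectangle consists of fewer than $2N_b$ diagonals of length at most $N_a$, and Lemma 3.1(iii) applies to each of them.

By Markov's inequality, we can therefore fix indices $i_a$ satisfying (3.2) and
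$$|e_{ij}|\le L/N_a\qquad(i\in E_a,\ j\in E_b,\ a\le b).\tag{3.4}$$
For $r=1,2$, define
$$\eta_a^r=\frac{w_{i_a+(r-1)\tau_a}-w_{i_a+r\tau_a}}{V_a},\qquad \xi_a^r=\frac{m_{i_a+(r-1)\tau_a}-m_{i_a+r\tau_a}}{\tau_aV_a}.$$
These vectors have norm at most $4$. From (3.2) and (2.3),
$$|\langle\eta_a^1,\xi_a^2\rangle|\ge(\log N_k)^{-4},\tag{3.5}$$
$$\Big|\langle\eta_a^r,\xi_b^s\rangle+\frac{\tau_a}{\tau_b}\langle\eta_b^s,\xi_a^r\rangle\Big|\le\frac{4\max_{E_a\times E_b}|M_{ij}|}{V_aV_b\tau_b}.\tag{3.6}$$

**STEP 2:** We pass to logarithmic time. For large integers $h$ and $t\ge1$, let
$$\Phi_h(t)=h^{-1}\max\{\log\tau(N):N\text{ regular},\ N\le e^{ht}\}.$$
By Lemmas 2.6 and 3.2, a subsequence converges pointwise to a nondecreasing function $\Phi$ with
$$t/2\le\Phi(t)\le\gamma t.\tag{3.7}$$
From now on $h\to\infty$ along this subsequence. Let $\Sigma$ be the set of $t>1$ such that $\Phi$ is constant on no neighbourhood of $t$. By (3.7), $\Sigma$ is unbounded.

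Given $t_1<\dots<t_k$ in $\Sigma$, fix a small $\varepsilon>0$ such that the intervals $[t_b-\varepsilon,t_b+\varepsilon]$ are disjoint and lie in $(1,\infty)$. For large $h$,
$$\Phi_h(t_b+\varepsilon)-\Phi_h(t_b-\varepsilon)\ge c>0.$$
Thus the maximum defining $\Phi_h(t_b+\varepsilon)$ is attained at a regular $N_b$ with $h^{-1}\log N_b\in(t_b-\varepsilon,t_b+\varepsilon]$. Choose also a regular $N_0$ with $h^{-1}\log N_0\in[t_1-2\varepsilon,t_1-\varepsilon]$. Then
$$\tau_a/\tau_b\le e^{-ch}\quad(a<b),\qquad h^{-1}\log\tau_b\ge\Phi(t_b+)-o(1)\quad(b\ge1).\tag{3.8}$$
We apply Step 1 to these integers. Note that $L$ grows only polynomially in $h$.

**STEP 3:** In case (a), we show that there are no $t_1<\dots<t_k$ in $\Sigma$ with
$$\gamma t_b-\Phi(t_b+)<(1-\gamma)t_1\qquad(b=1,\dots,k).\tag{3.9}$$
Suppose there are, and use Step 2. For $a\le b$,
$$N_aV_aV_b\tau_b\ge N_0^{1-\gamma}N_b^{-\gamma}\tau_b\ge e^{ch}.$$
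For $b\ge1$, the last inequality follows from (3.8) and (3.9) when $\varepsilon$ is small. For $b=0$, it follows from $\tau_0\ge N_0^{1/2-o(1)}$ and $\gamma<\frac34$.

By (2.2), (3.4) and boundedness, the right-hand side of (3.6) is exponentially small in $h$ for $a\le b$. Consider the square matrix $[\langle\eta_a^r,\xi_b^s\rangle]$ of order $2k+2$, divided into $2\times2$ blocks indexed by $(a,b)$. By (3.6) and (3.8), its blocks above the diagonal are exponentially small. Its diagonal blocks are skew-symmetric up to exponentially small errors. All its entries are bounded, so its determinant is
$$\prod_{a=0}^k\langle\eta_a^1,\xi_a^2\rangle^2+O(e^{-ch}).$$
By (3.5), this is nonzero for large $h$. But the matrix has rank at most $d\le2k+1$, a contradiction.

**STEP 4:** We complete case (a). Put $\kappa=(1-\gamma)/(\gamma-\frac12)>1$. By (3.7), any $k$ points of $\Sigma$ in an interval $[s,\kappa s)$ would satisfy (3.9). Hence $\Sigma$ is a sequence $T_1<T_2<\cdots$ tending to infinity.

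The function $\Phi$ is constant on $(T_j,T_{j+1})$, so (3.7) gives
$$T_{j+1}/2\le\Phi(T_j+)\le\gamma T_j.$$
In particular, $q_j:=T_{j+1}/T_j\in(1,2\gamma]$. The assumption $\gamma<\gamma_k$ says that $(\gamma-q/2)q^{k-1}<1-\gamma$ for all $q\ge1$. By compactness, there is $\nu\in(0,1)$ such that the left-hand side is at most $\nu(1-\gamma)$ on $[1,2\gamma]$. Therefore
$$\gamma T_j-\Phi(T_j+)\le(\gamma-q_j/2)T_j\le(1-\gamma)\,\nu q_j^{-k}T_{j+1}.\tag{3.10}$$

Consider the intervals $I_j=(\nu q_j^{-k}T_{j+1},\,T_{j+1}]$ with the measure $dt/t$. The measures of $I_1,\dots,I_J$ add up to
$$k\log(T_{J+1}/T_1)+J\log(1/\nu),$$
whereas their union has measure at most $\log(T_{J+1}/T_1)+C$. For large $J$, some point $s$ thus belongs to $k+1$ of them, say those with indices $j_0<\dots<j_k$.

Now $s\le T_{j_0+1}\le T_{j_1}$. By (3.10), the points $t_b=T_{j_b}$, $1\le b\le k$, satisfy (3.9). This contradicts Step 3.

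**STEP 5:** We prove case (b), where we may take $d=2$. Choose any $t_1\in\Sigma$ in Step 2, with $\varepsilon$ so small that $N_0V_1\ge N_0N_1^{-\gamma}\ge1$. Write $\lesssim$ for an inequality up to a factor polynomial in $h$, and put $R=\tau_0V_0$. By (2.2) and (3.4),
$$|M_{ij}|\lesssim(\|m_i-m_j\|+R)/N_0\qquad(i\in E_0,\ j\in E_0\cup E_1).\tag{3.11}$$
For $a=b=0$, the right-hand side of (3.6) is then $\lesssim1/(N_0V_0)$, which is exponentially small. With (3.5), this gives $|\det[\langle\eta_0^r,\xi_0^s\rangle]|\gtrsim1$, and hence $|\det(\eta_0^1,\eta_0^2)|\gtrsim1$. It follows that
$$\|\zeta\|\lesssim\max_r|\langle\eta_0^r,\zeta\rangle|\qquad(\zeta\in\mathbb R^2).\tag{3.12}$$
Let $j\in E_1$ and $\zeta=m_{i_0}-m_j$. For $i,i'\in E_0$,
$$M_{ij}-M_{i'j}=\langle w_i-w_{i'},\zeta\rangle+O(V_0R).$$
By (3.11) and (3.12), $\|\zeta\|\lesssim R+(\|\zeta\|+R)/(N_0V_0)$, so $\|\zeta\|\lesssim R$. Thus $|M_{ij}|\lesssim R/N_0$ on $E_0\times E_1$. Now (3.12) and (3.6) give
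$$\|\xi_1^2\|\lesssim\frac{\tau_0}{\tau_1}\Big(1+\frac1{N_0V_1}\Big)\le2e^{-ch},$$
contrary to (3.5). □

We now construct slow orbits.

**Theorem 3.5** *Let the weights satisfy* (W). *Suppose that $k\ge2$, $q>1$, $\gamma\in(\frac12,1)$, $\varepsilon\in(0,\frac1{10}]$ and $\theta\in[0,1)$ satisfy*

(B1) *$\gamma q^{k-1}>1+2\varepsilon$,*

(B2) *$(\gamma-q/2)q^{k-1}>1-\gamma+2\varepsilon$,*

(B3) *$(1-\theta)n\alpha_n\le\varepsilon/4$ for all large $n$.*

*Then there is a firmly nonexpansive bijection $S$ of $\mathbb R^{2k+1}$, having a fixed point and a Lipschitz inverse, such that an orbit of* (2.1) *with $g=\theta I$ satisfies*
$$c\,n^{-\gamma-\varepsilon}\le\|x_n-x_{n+1}\|\le C\,n^{-\gamma}\qquad\text{for all large }n.$$
*If $\alpha_n\equiv0$, the lower bound holds with $n^{-\gamma}$ in place of $n^{-\gamma-\varepsilon}$.*

**Remark 3.6** As in [7], slower and slower rotations dominate in turn. The new feature is that $k$ planes are reused. A slow descent along one additional axis compensates for the loss of monotonicity caused by each reuse.

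*Proof of Theorem 3.5* Put $\beta_n=(1-\theta)\alpha_n$. For $S=I-B$, scheme (2.1) reads
$$x_n-m_n=m_n-x_{n+1}=\beta_nm_n+(1-\alpha_n)Bm_n.\tag{3.13}$$
Let $Q(a,b)=\langle a,b\rangle-2\|a\|^2$. Call a mapping $F$ *admissible* if $Q(Fx-Fy,x-y)\ge0$ for all $x,y$ in its domain. This is equivalent to the nonexpansiveness of $I-4F$, and it implies that $F$ is $\frac12$-Lipschitz. We first run (3.13) with time-dependent mappings $B_n$, and then interpolate the values $B_nm_n$ by one admissible mapping.

**STEP 1:** We define $B_n$. Choose $\delta>2\varepsilon$ such that (B1) and (B2) still hold with $\delta$ in place of $2\varepsilon$. Note that (B2) forces $q<2\gamma<2$. Set
$$N_j=\exp(q^j),\qquad\omega_j=N_{j+1}^{-1/2},\qquad\rho_j=N_j^{-\gamma}/\omega_j=N_j^{q/2-\gamma}.$$
Let $P_j$ be the least power of two not smaller than $N_{j-k+1}\log^2N_{j-k+1}$. Since $N_j=P_j^{\,q^{k-1}+o(1)}$, for large $j$ we have
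$$2P_j\le N_j,\qquad 2N_j^{-\gamma}\le(2P_j)^{-1-\delta},\qquad\rho_j\le(2P_j)^{\gamma-1-\delta}.\tag{3.14}$$
We use only $j\ge j_0$ and $n\ge n_0:=P_{j_0}$, where $j_0$ is large. In Steps 1–4, constants are independent of $j_0$, and $o(1)$ refers to $j_0\to\infty$.

Identify $\mathbb R^{2k+1}$ with $\mathbb R\times\mathbb C^k$. The mapping $B_n$ acts on each factor separately. On the real axis it is the constant
$$b_n=2^{-(1+\varepsilon)\lfloor\log_2n\rfloor}.$$
For each $j\ge j_0$, the plane numbered $j$ modulo $k$ passes through two phases.

- In the *loading phase* $P_j\le n<2P_j$, its field is the constant $-\rho_j/(4P_j)$.
- In the *rotation phase* $2P_j\le n<P_{j+k}$, its field is
$$u\mapsto\big(\mathrm i\omega_j+5\omega_j^2+\psi_j(|u|)\big)u,\qquad\psi_j(r)=N_j^{-1}\min\{1,r/\rho_j\}^{1/\gamma}.$$

Before its first loading phase, a plane is in an *idle phase*, with field zero.

Constant fields are admissible. Let $F$ be a rotation field. The mapping $G(u)=\psi_j(|u|)u$ is the gradient of a convex function and is $3/N_j$-Lipschitz. Writing $\Delta$ for differences at two points, we obtain from Lemma 2.5
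$$\langle\Delta F,\Delta u\rangle\ge5\omega_j^2|\Delta u|^2+\tfrac{N_j}3|\Delta G|^2\ge4(\omega_j^2+25\omega_j^4)|\Delta u|^2+4|\Delta G|^2\ge2|\Delta F|^2 .$$
Thus every $B_n$ is admissible, and (3.13), with $B_n$ in place of $B$, defines a sequence starting from $x_{n_0}=(z_{n_0},0)$. We choose $z_{n_0}$ in Step 3.

**STEP 2:** We estimate the motion in one plane. Let $u_n$, $\bar u_n$ and $F_n$ be the components of $x_n$, $m_n$ and $B_nm_n$ in that plane. Assume inductively that $|u_{P_j}|\le\rho_j/10$. During loading,
$$u_{n+1}=\frac{1-\beta_n}{1+\beta_n}u_n+\frac{1-\alpha_n}{1+\beta_n}\cdot\frac{\rho_j}{2P_j}.$$
By (B3), the product of the factors $(1-\beta_n)/(1+\beta_n)$ over this phase is at least $1-\varepsilon/2$. Hence $|u_n|\le\rho_j$ for $P_j\le n\le2P_j$, and $|u_{2P_j}|\ge\rho_j/4$.

During rotation, $u_n=(1+\chi_n)\bar u_n$ and $u_{n+1}=(1-\chi_n)\bar u_n$, where
$$\chi_n=\beta_n+(1-\alpha_n)\big(\mathrm i\omega_j+5\omega_j^2+\psi_j(|\bar u_n|)\big)=o(1).$$
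Since $|1\pm\chi_n|^2=1+|\chi_n|^2\pm2\operatorname{Re}\chi_n$, we have
$$|u_n|/|u_{n+1}|=1+(2+o(1))\operatorname{Re}\chi_n.$$
In particular, $|u_n|$ decreases. Put $Y_n=1/\psi_j(|u_n|)$, so that $\omega_j|u_n|=Y_n^{-\gamma}$. Then $N_j\le Y_{2P_j}\le16N_j$. Using $2<2/\gamma<4$ and $\psi_j(|\bar u_n|)=(1+o(1))/Y_n$, we get
$$(1+\omega_j^2)Y_n+1\le Y_{n+1}\le(1+4\beta_n+20\omega_j^2)Y_n+4.\tag{3.15}$$

For $N_j\le n\le N_{j+1}=\omega_j^{-2}$, the upper estimate and (B3) give $Y_n\le Cn^{1+\varepsilon}$. Therefore
$$v_n\ge2|\chi_n||\bar u_n|\ge\omega_j|u_n|\ge c\,n^{-\gamma-\varepsilon}\qquad(N_j\le n\le N_{j+1}).\tag{3.16}$$
If $\alpha_n\equiv0$, then $Y_n\le Cn$ and the loss $n^{-\varepsilon}$ disappears.

The lower estimate in (3.15) gives $Y_n\ge\max\{N_j,n\}$. As $\psi_j\le1/N_j=o(\omega_j)$, it follows that
$$|F_n|\le2\max\{N_j,n\}^{-\gamma}\quad\text{throughout the rotation phase}.\tag{3.17}$$
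For $P_{j+k}/2\le n\le P_{j+k}$, it also gives
$$Y_n\ge(1+\omega_j^2)^{n-2P_j}\ge\exp(c\log^2N_j).$$
On this range, $|u_n|$ is smaller than any prescribed negative power of $N_j$ once $j_0$ is large. In particular $|u_{P_{j+k}}|\le\rho_{j+k}/10$, which closes the induction.

Let $P\in\{P_j,2P_j\}$ be a time at which this plane changes phase. The preceding bounds and (3.14) show that
$$|F_s|\le P^{-1-\delta},\qquad|\bar u_s|\le P^{\gamma-1-\delta}\qquad\text{for all }s\ge\max\{P/2,n_0\}.\tag{3.18}$$

**STEP 3:** We estimate the motion along the axis. Let $z_n$ and $\bar z_n$ be the axial components of $x_n$ and $m_n$. By (B3),
$$\Pi_n:=\prod_{s=n_0}^{n-1}\frac{1+\beta_s}{1-\beta_s}\le Cn^{\varepsilon/2}.$$
Equation (3.13) gives $\Pi_{n+1}z_{n+1}\ge\Pi_nz_n-2\Pi_{n+1}b_n$. Since $\sum\Pi_{n+1}b_n<\infty$, we can choose $z_{n_0}$ so that all $z_n$ are positive. Then $z_n$ decreases, and for $n<l$,
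$$\bar z_n-\bar z_l\ge(1-\alpha_n)\sum_{s=n}^{l-1}(b_s+b_{s+1})\ge c\,n^{-1-\varepsilon}\min\{l-n,n\}.$$
Since $b_s/b_{s+1}\le2^{1.1}<2.2$, we have $b_s-b_{s+1}\le\frac38(b_s+b_{s+1})$. Hence $0\le b_n-b_l\le\frac25(\bar z_n-\bar z_l)$, and
$$Q(b_n-b_l,\bar z_n-\bar z_l)\ge\tfrac15(b_n-b_l)(\bar z_n-\bar z_l)\ge0.$$
If $(n,l]$ contains a power of two, then $b_l\le b_n/2$, so
$$Q(b_n-b_l,\bar z_n-\bar z_l)\ge c\,n^{-2-2\varepsilon}\min\{l-n,n\}.\tag{3.19}$$

**STEP 4:** We show that
$$Q(B_nm_n-B_lm_l,\ m_n-m_l)\ge0\qquad(n_0\le n<l).\tag{3.20}$$
The form $Q$ is a sum of contributions from the axis and the planes. A plane contributes a nonnegative amount if $n$ and $l$ lie in the same phase of that plane. Otherwise, let $P\in(n,l]$ be its first change of phase after $n$. Then $P$ is a power of two, so (3.19) applies. We claim that
$$Q(F_n-F_l,\bar u_n-\bar u_l)\ge-Cn^{-2-\delta}\min\{l-n,n\}.\tag{3.21}$$

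Suppose first that $n\ge P/2$. By (3.18) and (3.13), for all $s\ge n$,
$$|F_s|\le n^{-1-\delta},\qquad|\bar u_s|\le n^{-\delta},\qquad|u_s-u_{s+1}|\le Cn^{-1-\delta}.$$
Hence $|\bar u_n-\bar u_l|\le Cn^{-1-\delta}\min\{l-n,n\}$, and (3.21) follows.

Suppose next that $n<P/2$. Then $l-n\ge n$, and $n$ lies in a rotation or idle phase. The field of that phase is admissible and vanishes at zero, so $Q(F_n,\bar u_n)\ge0$. Expanding $Q$ and using (3.17) and (3.18), we obtain
$$\begin{aligned}Q(F_n-F_l,\bar u_n-\bar u_l)&\ge-|F_n||\bar u_l|-C|F_l|\\&\ge-2n^{-\gamma}P^{\gamma-1-\delta}-CP^{-1-\delta}\ge-Cn^{-1-\delta}.\end{aligned}$$
This proves (3.21). Since $\delta>2\varepsilon$, the gain (3.19) exceeds the sum of the at most $k$ losses (3.21) when $j_0$ is large. Thus (3.20) holds.

**STEP 5:** We define $S$. By (3.20) and Lemma 2.4, applied to $m_n\mapsto m_n-4B_nm_n$, there is an admissible $B$ on $\mathbb R^{2k+1}$ with $Bm_n=B_nm_n$ for $n\ge n_0$. Then $S=I-B$ is firmly nonexpansive. As $B$ is $\frac12$-Lipschitz, $S$ is bijective with Lipschitz inverse. The sequence $\{m_n\}$ converges and $Bm_n\to0$, so its limit is fixed by $S$.

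To extend the orbit back to $n=1$, solve successively
$$(1-\beta_n)m_n-(1-\alpha_n)Bm_n=x_{n+1},\qquad x_n=2m_n-x_{n+1}.$$
The contraction principle applies because $\beta_n\le\alpha_n<1$.

Finally, (3.16) gives the required lower bound. The upper bound follows from (3.13), since $\{m_n\}$ is bounded and $\|Bm_n\|\le Cn^{-\gamma}$ by (3.17) and the definition of the constant fields. □

**Remark 3.7** Each of the three problems in (1.1) can produce this orbit on its own, with $D=\mathbb R^{2k+1}$ and the other two problems trivial. One may take $T=S$. One may instead take the Lipschitz monotone operator $A=(S^{-1}-I)/\lambda$, for which $J_\lambda^A=S$. Or one may take the continuous monotone bifunction $f(x,y)=\langle S^{-1}x-x,y-x\rangle/\mu$, for which $J^f_\mu=S$.

**Remark 3.8** Inequality (3.20) and the construction of $S$ remain valid if some of the planes are deleted. Deleting all of them gives an orbit in $\mathbb R$ with $v_n\ge cn^{-1-\varepsilon}$ for large $n$. Keeping one gives an orbit in $\mathbb R^3$ that satisfies (3.16) for infinitely many $j$. By Lemma 2.3, $\gamma+\varepsilon$ can be arbitrarily close to $\frac12$. Thus, for $d\ge3$ and $\gamma>\frac12$, the words "infinitely many" in Theorem 3.3 cannot be replaced by "all large".

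Combining the two theorems gives the result announced in the abstract.

**Corollary 3.9** *For all weights satisfying* (W),
$$\sigma_1=\sigma_2=1,\qquad\tfrac34\le\sigma_5\le2^{-1/3},\qquad\tfrac34\le\sigma_7\le2^{-2/5},\qquad\sigma_{2k+1}=\gamma_k\quad(k\ge4).$$
*Moreover, $\sigma_d=\frac12+\frac{\log d+O(1)}d$ as $d\to\infty$.*

*Proof* The lower bounds follow from Theorem 3.3 and $\gamma_3=\frac34$. For the upper bounds, (B3) can be met for any $\varepsilon>0$ by taking $\theta$ close to $1$. It is therefore enough to check (B1) and (B2) with $\varepsilon=0$.

For $k\ge4$ and $\gamma_k<\gamma<1$, use the number $q$ in (2.4). For $k=2,3$, take $q=2^{1/(2k-1)}$ and $q^{1-k}<\gamma<1$. Then $\gamma q^{k-1}>1$ and $q^k/2=q^{1-k}<\gamma$, as required. Remark 3.8 gives $\sigma_1\le1$. The asymptotic formula follows from Lemma 2.3 and the monotonicity of $\sigma_d$. □

If $\alpha_n\equiv0$ and $S=J^A_{\lambda/2}$, then (2.1) is equivalent to $x_n-x_{n+1}\in\lambda Ax_{n+1}$. This gives the following result for the PPA.

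**Corollary 3.10** *Let $k\ge4$ and $\lambda>0$. Consider sequences $x_{n+1}=J^A_\lambda x_n$, where $A$ is maximal monotone on $\mathbb R^{2k+1}$ and has a zero.*

(i) *If $\gamma<\gamma_k$, every such sequence satisfies $\liminf_n n^\gamma\|x_n-x_{n+1}\|=0$.*

(ii) *If $\gamma_k<\gamma<1$, some such sequence, with $A$ Lipschitz, satisfies $cn^{-\gamma}\le\|x_n-x_{n+1}\|\le Cn^{-\gamma}$ for all large $n$.*

## 4 Numerical example

We evaluate the bounds for specific parameters.

**Example 4.1** Take $\alpha_n=1/(100n+1)$, $g(x)=\frac35x$ and $\lambda=\mu=1$, as in the planar experiment of [2]. Let
$$k=2,\qquad q=1.25,\qquad\gamma=0.85,\qquad\varepsilon=0.02.$$
Then $\gamma q=1.0625>1.04$, $(\gamma-q/2)q=0.28125>0.19$, and $(1-\theta)n\alpha_n<0.004<\varepsilon/4$. Theorem 3.5 gives a problem in $\mathbb R^5$ on which (1.2) satisfies
$$c\,n^{-0.87}\le\|x_n-x_{n+1}\|\le C\,n^{-0.85}$$
for all large $n$. By Theorem 3.3(b), no planar problem behaves in this way.

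**Example 4.2** By (2.4), for $k\ge4$ the number $\sigma_{2k+1}$ is the unique root in $(0,1)$ of
$$(2-2/k)^{k-1}\gamma^k=k(1-\gamma).$$
For $d=9$, this equation is $27\gamma^4=32(1-\gamma)$. Some rounded values are:

| $d$ | $1,2$ | $9$ | $11$ | $21$ | $101$ |
|---|---|---|---|---|---|
| $\sigma_d$ | $1$ | $0.743$ | $0.729$ | $0.665$ | $0.550$ |

## 5 Conclusion

For constant resolvent parameters and nonincreasing weights of order $O(1/n)$, we found the critical exponent for the power laws that the double implicit midpoint scheme can sustain, over all problems and contractions, in dimensions one and two and in every odd dimension $d\ge9$. This exponent exceeds $1/2$ in every finite dimension, by an amount asymptotic to $(\log d)/d$. Its exact value for $d=3,5,7$ and for even $d\ge4$ is not settled here. We also do not know whether Theorem 3.3 extends to finite-dimensional CAT(0) spaces.

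## References

1. Alghamdi, M.A., Alghamdi, M.A., Shahzad, N., Xu, H.K.: The implicit midpoint rule for nonexpansive mappings. Fixed Point Theory Appl. **2014**, 96 (2014)
2. Aremu, K.O., Izuchukwu, C., Ogwo, G.N., Mewomo, O.T.: A modified viscosity iterative method for implicit midpoint rule for optimization and fixed point problems in CAT(0) spaces
3. Baillon, J.-B., Haddad, G.: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Israel J. Math. **26**, 137–150 (1977)
4. Brézis, H., Browder, F.E.: Nonlinear ergodic theorems. Bull. Amer. Math. Soc. **82**, 959–961 (1976)
5. Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. Israel J. Math. **29**, 329–345 (1978)
6. Dafermos, C.M., Slemrod, M.: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97–106 (1973)
7. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
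8. Gu, G., Yang, J.: Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495
9. Khatibzadeh, H., Ranjbar, S.: Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces. J. Aust. Math. Soc. **103**, 70–90 (2017)
10. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934)
11. Kumam, P., Chaipunya, P.: Equilibrium problems and proximal algorithms in Hadamard spaces. arXiv:1807.10900
12. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
13. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
14. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
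15. Xu, H.K., Alghamdi, M.A., Shahzad, N.: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 41 (2015)
16. Zhao, L.C., Chang, S.S., Wang, L., Wang, G.: Viscosity approximation methods for the implicit midpoint rule of nonexpansive mappings in CAT(0) spaces. J. Nonlinear Sci. Appl. **10**, 386–394 (2017)
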